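# Sharp Block-Size Thresholds and Complexity for the Block-Coordinate Gauss-Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what the trust-region Randomised Subspace Gauss-Newton method of Cartis, Fowkes and Shao computes when it samples $l$ of the $d$ coordinates and the gradient entries need not have similar sizes. We give a necessary and sufficient condition for the $j$th largest partial derivative to become arbitrarily small on every problem. With independently sampled coordinates, no choice of the radius update factors ensures global convergence unless $l\ge(d-1)\ln 2$. With smaller blocks, the iterates can converge to a non-stationary point of $\frac12\|x\|^2+\text{const}$. A cap on the radius, together with a large expansion factor, restores convergence. The worst-case expected complexity is then exactly of order $\epsilon^{-2-\theta}$, for an explicit $\theta>0$ that grows like $\log(d/l)$.

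## 1. Introduction

Consider the problem
$$\min_{x\in\mathbb R^d} f(x)=\tfrac12\|r(x)\|^2,$$
where $r:\mathbb R^d\to\mathbb R^n$ has Jacobian $J$ and $\|\cdot\|$ is the Euclidean or spectral norm. At an iterate $x_k$, the Randomised Subspace Gauss-Newton (R-SGN) method of Cartis, Fowkes and Shao (2022a) draws a sketch $S_k\in\mathbb R^{l\times d}$. It then reduces the model
$$m_k(s)=\tfrac12\|r(x_k)+J(x_k)S_k^Ts\|^2=f(x_k)+g_k^Ts+\tfrac12 s^TB_ks$$
within a trust region, where $g_k=S_k\nabla f(x_k)$ and $B_k=S_kJ(x_k)^TJ(x_k)S_k^T$.

When $S_k$ samples coordinates, this is the Block-Coordinate Gauss-Newton (BC-GN) method, the variant used in all the experiments of that paper. For small blocks, the theory given there needs the entries of every gradient $\nabla f(x_k)$ to be of comparable size. This cannot be checked in advance, and the method itself works against it by reducing the entries that it samples. So what does BC-GN compute when that hypothesis is dropped?

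We show that it makes all but an exactly determined number of the partial derivatives small. For reciprocal update factors this number is about $(d/l)\ln2$. The remaining derivatives can stay large although each is sampled infinitely often. The cause is the radius shared by all blocks. Blocks that are almost solved can make it collapse, or can inflate it until every useful step is rejected.

## 2. Related Work and Motivation

Randomised coordinate descent converges for any block size when its step lengths come from Lipschitz constants or from backtracking within the block (Nesterov, 2012; Lu and Xiao, 2017). Methods with random models instead pass one step-size parameter from each model to the next. Their analysis compares the logarithm of this parameter with a random walk, and asks that good models occur with probability above a threshold (Bandeira et al., 2014; Cartis and Scheinberg, 2018; Gratton et al., 2018). Our upper bounds use this idea.

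Conditions of the same kind give $\mathcal O(\epsilon^{-2})$ bounds for subspace methods (Cartis et al., 2022b; Cartis and Roberts, 2023; Bellavia et al., 2025; Chen and Xie, 2026). Cartis et al. (2022b) remark that sampling may fail if it misses important gradient entries. Chen and Xie observe that an accurate prediction in a poor subspace can wrongly enlarge the radius. We identify exactly when these effects destroy convergence.

The closest negative result is due to Huang and Zhang (2026). They prove that the probability threshold for direct search is necessary, and propose extending such a theory to trust-region and subspace methods. Their argument uses polling sets that contain no descent direction. In our test problems every sampled block contains a descent direction, and its step would be accepted at a small enough radius. We must therefore control the radius and the iterates together. To our knowledge, the necessity of the two thresholds below for BC-GN, the description of its possible limits, and the exponent $2+\theta$ are new.

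## 3. The BC-GN Algorithm

Let $1\le l<d$. A *sampling matrix* $S$ has rows $\sqrt{d/l}\,e_i^T$, for $l$ indices $i$ drawn independently and uniformly from $[d]$. Another constant scaling would only rescale the radius. The set $I$ of indices drawn is the *block*. The matrix $S^TS$ is diagonal, with entries $w_i\in[1,d]$ on $I$ and zero elsewhere. Hence
$$\|v_I\|\le\|Sv\|\le\sqrt d\,\|v_I\|,\qquad \mathbb E\|Sv\|^2=\|v\|^2. \tag{1}$$
The block meets a given set of $j$ indices with probability
$$p_j=1-(1-j/d)^l.$$
All our theorems and proofs also hold for sampling without replacement, with $p_j=1-\binom{d-j}{l}/\binom dl$.

> **Algorithm 1 (BC-GN with trust region).** Choose $x_0$, $\eta,\gamma_1\in(0,1)$, $\gamma_2=\gamma_1^{-c}$ with $c>0$, a cap $\Delta_{\max}\in(0,\infty]$ and a finite $\Delta_0\in(0,\Delta_{\max}]$. For $k=0,1,\dots$:
>
> 1. Draw a sampling matrix $S_k$, independently of the past.
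> 2. Compute $s_k$ with $\|s_k\|\le\Delta_k$ whose model value is at most that of the Cauchy point. Put $u_k=S_k^Ts_k$.
> 3. Put $\mathrm{pred}_k=m_k(0)-m_k(s_k)$ and $\rho_k=(f(x_k)-f(x_k+u_k))/\mathrm{pred}_k$.
> 4. If $\rho_k\ge\eta$ (*success*), set $x_{k+1}=x_k+u_k$ and $\Delta_{k+1}=\min(\gamma_2\Delta_k,\Delta_{\max})$. Otherwise set $x_{k+1}=x_k$ and $\Delta_{k+1}=\gamma_1\Delta_k$.

Cartis et al. (2022a) use $\Delta_{\max}=\infty$, while their longer paper (2022b) has a finite cap. We take $s_k$ to be a measurable function of $(x_k,\Delta_k,S_k)$, and call it *exact* if it minimises $m_k$ over the trust region. The Cauchy point minimises $m_k$ along $-g_k$ within the region, so (Conn et al., 2000)
$$\mathrm{pred}_k\ge\tfrac12\|g_k\|\min(\Delta_k,\|g_k\|/\|B_k\|). \tag{2}$$

If $g_k=0$, then $\rho_k$ is undefined. We then keep $x_k$ and declare either success or failure, by a fixed convention. Theorems 1–3 hold for both conventions, and their counterexamples never meet this case.

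## 4. Sharp thresholds and global rates of convergence for BC-GN

We make only the smoothness assumption of the original analysis.

**Assumption 1.** The residual $r$ is continuously differentiable, and $r$ and $J$ have global Lipschitz constants $L_r$ and $L_J$.

Let $\chi_j(x)$ be the $j$th largest of the numbers $|\partial_if(x)|$, so that $\chi_1=\|\nabla f\|_\infty$. For a fixed $j\in[d]$, write $p=p_j$ and $N_\epsilon=\inf\{k:\chi_j(x_k)\le\epsilon\}$. The two thresholds are
$$p_-=\frac1{c+1},\qquad p_+=\frac c{c+1}.$$
When $p<p_+$, let $\theta$ be the positive root of
$$p\,\gamma_1^{-\theta}+(1-p)\,\gamma_2^{-\theta}=1. \tag{3}$$
This root exists and is unique, because the left side is convex and unbounded in $\theta$, with value $1$ and negative slope at $\theta=0$.

**Theorem 1.** *Let Assumption 1 hold.*

*(a) We have $\liminf_k\chi_j(x_k)=0$ almost surely, provided that*
$$p\ge p_-\quad\text{and}\quad\big(p\ge p_+\ \text{ or }\ \Delta_{\max}<\infty\big). \tag{4}$$

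*(b) If $p>\max(p_-,p_+)$, then $\mathbb EN_\epsilon=\mathcal O(\epsilon^{-2})$.*

*(c) If $p_-<p<p_+$ and $\Delta_{\max}<\infty$, then $\mathbb EN_\epsilon=\mathcal O(\epsilon^{-2-\theta})$.*

*The constants depend only on $d,l,j$, the parameters of the algorithm, and upper bounds on $L_r$, $L_J$ and $f(x_0)$.*

Condition (4) is also necessary.

**Theorem 2.** *Suppose that (4) fails. There is a smooth residual satisfying Assumption 1, with $f(x)=\frac12\|x\|^2+\mathrm{const}$ and with $J^TJ$ constant and positive definite on the unit ball, for which the following holds. For every $\Delta_0$ and almost every $x_0$ in that ball, Algorithm 1 with exact steps converges with positive probability to a point where $\chi_j>0$. For suitable $x_0$ and $\Delta_0$, this probability is arbitrarily close to one.*

The exponent in Theorem 1(c) cannot be improved for first-order stationarity.

**Theorem 3.** *Let $j=1$, $p<p_+$ and $\Delta_{\max}<\infty$. For each sufficiently small $\epsilon>0$, there are a residual and a starting point for which Algorithm 1 with exact steps has*
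$$\mathbb EN_\epsilon\ge C\epsilon^{-2-\theta}.$$
*Here $C>0$ is independent of $\epsilon$, the quantities $L_r$, $L_J$ and $f(x_0)$ are bounded independently of $\epsilon$, and $f$ is a strictly convex quadratic.*

Failure below $p_-$ needs neither a separable objective nor exact steps. In the next result, $J_U$ denotes the columns of $J$ indexed by $U$.

**Theorem 4.** *Let $p<p_-$, let $T\subset[d]$ have $j$ elements, and put $U=[d]\setminus T$. Count iterations with $g_k=0$ as failures. For any $0<\mu\le L$ there is $\kappa>0$, depending only on $\mu,L,d,l,j,\eta,\gamma_1,\gamma_2$, with the following property.*

*Suppose that Assumption 1 holds and that $f\in C^2$ satisfies $\mu\,\mathrm{Id}\preceq\nabla^2_{UU}f\preceq L\,\mathrm{Id}$ and $\|\nabla^2_{TU}f\|\le\kappa$ everywhere. Let $x^\circ$ satisfy*
$$\operatorname{supp}\nabla f(x^\circ)=T,\qquad \|J_U(x^\circ)\|^2<\eta\mu/d,\qquad L_r^2+L_J\|r(x^\circ)\|<L.$$
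*Then, for each neighbourhood $\mathcal N$ of $x^\circ$, the probability that $\sum_k\Delta_k<\infty$ and all iterates lie in $\mathcal N$ tends to one as $(x_0,\Delta_0)\to(x^\circ,0)$.*

### 4.1 Discussion on choosing the block size

For $j=1$, the worst-case behaviour is as follows.

| | $\Delta_{\max}=\infty$ | $\Delta_{\max}<\infty$ |
|---|---|---|
| $p_1<p_-$ | non-stationary limits | non-stationary limits |
| $p_-<p_1<p_+$ | non-stationary limits | $\Theta(\epsilon^{-2-\theta})$ |
| $p_1>\max(p_-,p_+)$ | $\mathcal O(\epsilon^{-2})$ | $\mathcal O(\epsilon^{-2})$ |

Since $p_-+p_+=1$, lowering one threshold raises the other. The uncapped method therefore needs $p_1\ge1/2$, whatever its parameters. This forces $l\ge(d-1)\ln2$, or $l\ge d/2$ when sampling without replacement.

With a cap, a large $c$ gives convergence for small blocks, but slowly. For $c\ge1$ and $p<1/2$, equation (3) gives $(1-p)/p\le\gamma_1^{-\theta}<1/p$. With $\gamma_1=1/2$ and a block size of $1\%$, the exponent $2+\theta$ exceeds $8.6$.

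Let $j^*$ be the least $j$ satisfying (4). Almost surely, if the iterates converge, their limit has at most $j^*-1$ nonzero partial derivatives. Theorem 2 shows that this number is attained. For $c=1$ we have $j^*=\lceil d(1-2^{-1/l})\rceil$. The sizes $(d,l)=(5000,250)$ and $(61359,614)$ used by Cartis et al. (2022a) then allow $13$ and $69$ nonzero derivatives. These are worst cases over problems of those sizes, not claims about their datasets.

The proof of Theorem 1(b) applies to any sketch for which $\|S_k\nabla f(x_k)\|^2\ge(1-\epsilon_S)\|\nabla f(x_k)\|^2$ and $\|S_k\|\le S_{\max}$ hold with conditional probability at least $p>\max(p_-,p_+)$. Theorem 1 of Cartis et al. (2022a) states the threshold $(c+2)/(2c+2)$ for the uncapped method, and this is too small when $c\ge3$. Indeed, sampling with $d=100$ and $l=99$ satisfies these two inequalities with $1-\epsilon_S=1/l$ and probability at least $p_1\approx0.630$. As $5/8<p_1<3/4$, their threshold is met, yet Theorem 2 applies. The stronger condition in Cartis et al. (2022b) is not affected.

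Two known devices together remove the thresholds: a radius proportional to the model gradient (Fan and Yuan, 2001), and backtracking within the block (Lu and Xiao, 2017).

**Proposition 5.** *Let Assumption 1 hold. In Algorithm 1, put $\Delta_k=\sigma_k\|g_k\|$, where $\sigma_0>0$ and $\sigma_k$ is multiplied by $\gamma_2$ after a success and by $\gamma_1$ after a failure. Keep the sketch after a failure, and simply discard it if $g_k=0$. Then, for every $l\ge1$, the expected numbers of sketches and trial steps needed to reach $\|\nabla f\|\le\epsilon$ are $\mathcal O(\epsilon^{-2})$.*

## 5. Proofs

### 5.1 Upper bounds

Take any positive $L\ge L_r^2+L_J\|r(x_0)\|$ and put $\Lambda=dL$. We first record the standard trust-region estimates.

**Lemma 1.** *We have $\|B_k\|\le\Lambda$. If $\Delta_k\le(1-\eta)\|g_k\|/\Lambda$, then iteration $k$ succeeds. Every success decreases $f$ by at least $\frac\eta2\|g_k\|\min(\Delta_k,\|g_k\|/\Lambda)$.*

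*Proof.* The first claim follows from (1) and $\|J\|\le L_r$. Expanding $\|r(x_k)+(r(x_k+u)-r(x_k))\|^2$ and using $\|r(x_k)\|\le\|r(x_0)\|$ gives
$$f(x_k+u)\le f(x_k)+\nabla f(x_k)^Tu+\tfrac L2\|u\|^2.$$
Since $\mathrm{pred}_k\le-\nabla f(x_k)^Tu_k$ and $\|u_k\|\le\sqrt d\,\Delta_k$, the actual decrease is at least $\mathrm{pred}_k-\Lambda\Delta_k^2/2$. The other claims now follow from (2). ∎

**Proof of Theorem 1.** Let $\epsilon$ be so small that $\bar\Delta=(1-\eta)\epsilon/\Lambda\le\Delta_0$. Put $Z_k=\log_{1/\gamma_1}(\Delta_k/\bar\Delta)$, and define $Z_{\max}\ge0$ from $\Delta_{\max}$ in the same way. We always have $Z_k-1\le Z_{k+1}\le Z_k+c$.

Call iteration $k$ *true* if its block meets the indices of the $j$ largest $|\partial_if(x_k)|$, with ties broken by index. This has conditional probability $p$ given the past, so these events are independent. If the iteration is true and $\chi_j(x_k)>\epsilon$, then $\|g_k\|>\epsilon$ by (1).

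Call an iteration *productive* if it is true and successful, $\chi_j(x_k)>\epsilon$ and $Z_k>-1-c$. By Lemma 1, it decreases $f$ by at least $\frac\eta2\gamma_1^{1+c}\epsilon\bar\Delta$. So there are at most
$$P=\frac{2\Lambda f(x_0)}{\eta(1-\eta)\gamma_1^{1+c}\epsilon^2}$$
productive iterations. When $\chi_j(x_k)>\epsilon$, Lemma 1 gives three ranges:

- *Low*, $Z_k\le-1-c$: a true iteration has $Z_{k+1}=Z_k+c$.
- *Middle*, $-1-c<Z_k\le0$: a true iteration is productive.
- *High*, $Z_k>0$: a true iteration is productive or has $Z_{k+1}=Z_k-1$.

(a) We work on the event that $\chi_j(x_k)>\epsilon$ for all large $k$, and discard null sets. By the conditional Borel–Cantelli lemma, infinitely many visits to the middle range would give infinitely many productive iterations. No step jumps over that range, so $Z_k$ is eventually always low or always high.

In the low case, the increments of $Z_k$ dominate those of a random walk that moves by $c$ with probability $p$ and by $-1$ otherwise. Its mean step is nonnegative because $p\ge p_-$. It is therefore unbounded above, a contradiction.

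In the high case, after the last productive iteration, the increments are dominated by those of a walk that moves by $-1$ with probability $p$ and by $c$ otherwise. If $p\ge p_+$, this walk is unbounded below, a contradiction. If $\Delta_{\max}<\infty$, any late run of $\lceil Z_{\max}\rceil$ true iterations leaves the high range, and such runs occur infinitely often. Thus the event is null. Letting $\epsilon\to0$ along a sequence proves (a).

(b), (c) Put $a_-=pc-(1-p)>0$ and $a_+=p-(1-p)c$. Then $a_+>0$ in (b) and $a_+<0$ in (c). Define
$$\psi(z)=\begin{cases}(-1-z)/a_-,& z\le-1,\\ (z+1)/a_++A\big(1-\gamma_1^{\theta(z+1)}\big),& -1\le z\le Z_{\max}+c.\end{cases}$$
In (b) we take $A=0$ and omit the last term. In (c) we take
$$A=\frac{\gamma_1^{-\theta(Z_{\max}+c+1)}}{|a_+|\,\theta\ln(1/\gamma_1)}=\mathcal O(\epsilon^{-\theta}).$$
In both cases $\psi$ is nondecreasing to the right of $-1$, so $\psi\ge0$. The definition of $a_+$ and (3) give
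$$p\,\psi(z-1)+(1-p)\,\psi(z+c)=\psi(z)-1\qquad(0<z\le Z_{\max}). \tag{5}$$

Let $D=\mathcal O(1+A)$ bound the oscillation of $\psi$ on intervals of length $1+c$, and put $M=(D+1)/p$. We claim that, on $\{k<N_\epsilon\}$,
$$\mathbb E\big[\psi(Z_{k+1})-\psi(Z_k)-M\mathbf 1_{\{k\text{ productive}\}}\mid\text{past}\big]\le-1.$$
In the low range, this follows from the definition of $a_-$, since $Z_{k+1}\le-1$. In the middle range, the left side is at most $D-pM=-1$. In the high range, a productive iteration has $\psi(Z_{k+1})-M\le\psi(Z_k-1)$, so (5) applies. Summing over $k$ gives
$$\mathbb EN_\epsilon\le\psi(Z_0)+MP=\mathcal O\big((1+A)\epsilon^{-2}\big).\qquad∎$$

**Proof of Proposition 5.** By Lemma 1, a failure requires $\sigma_k>(1-\eta)/\Lambda$. Hence $\sigma_k\ge\underline\sigma:=\min(\sigma_0,\gamma_1(1-\eta)/\Lambda)$. Each sketch with $g\ne0$ therefore ends in a success, which decreases $f$ by at least $\frac\eta2\underline\sigma\|g\|^2$. By (1), the expected decrease per sketch is at least $\frac\eta2\underline\sigma\epsilon^2$ while $\|\nabla f\|>\epsilon$. So the expected number of sketches is at most $2f(x_0)/(\eta\underline\sigma\epsilon^2)$. The bound $\sigma_k\ge\underline\sigma$ also shows that $N$ sketches incur at most $cN+\log_{1/\gamma_1}(\sigma_0/\underline\sigma)$ failures. ∎

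### 5.2 Test problems

From now on we often drop the iteration index and mark updated quantities by $+$. The subscript $i$ on a vector denotes a component. We first show that the true and Gauss-Newton Hessians can be prescribed separately.

**Lemma 2.** *Let $0<\beta<1$, $0\prec Q\preceq3\,\mathrm{Id}$ and $\beta\,\mathrm{Id}\preceq H\preceq2\,\mathrm{Id}$. There is a smooth residual with $f(x)=\frac12x^TQx+\mathrm{const}$ on $\mathbb R^d$ and $J^TJ=H$ on $\mathcal E=\{x:x^TQx\le1\}$. The additive constant, $L_r$ and $L_J$ are bounded in terms of $d$ and $\beta$.*

*Proof.* Put $b=\beta/3$ and $R(t)=\sqrt{1/b+t^2}$, so that $R'^2<b$ on $[-1,1]$. Choose a smooth $\phi$ whose derivative has compact support and equals $\sqrt{b-R'^2}/R$ on $[-1,1]$. The plane curve $\Gamma=R\,(\cos\phi,\sin\phi)$ has bounded first and second derivatives. It satisfies $\|\Gamma(t)\|^2=1/b+t^2$ everywhere, and $\|\Gamma'\|^2=b$ on $[-1,1]$.

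With $y=Q^{1/2}x$ and $z=(H-bQ)^{1/2}x$, define
$$r(x)=\big(\Gamma(y_i),\cos z_i,\sin z_i\big)_{i=1}^d.$$
Then $\|r\|^2=x^TQx+d/b+d$. On $\mathcal E$ we have $|y_i|\le1$ for all $i$, so $J^TJ=bQ+(H-bQ)=H$. ∎

Call this problem $\mathcal P(Q,H)$. We always take $H=\operatorname{diag}(h_i)$ and write $G=Qx$ for the gradient. A run that starts in $\mathcal E$ stays there. An exact step minimises $G^Tu+\frac12u^THu$ over vectors $u$ supported on $I$ with $\sum_{i\in I}u_i^2/w_i\le\Delta^2$. Thus, for some multiplier $\lambda\ge0$,
$$u_i=-\frac{G_i}{h_i+\lambda/w_i}\quad(i\in I),\qquad \mathrm{pred}\ge\tfrac12\sum_{i\in I}|u_iG_i|. \tag{6}$$
If $\lambda>0$, the constraint is active and so $\|u\|\ge\Delta$.

**Lemma 3.** *Suppose that all principal submatrices of $Q-H$ are nonsingular. Fix $\Delta_0$ and use exact steps on $\mathcal P(Q,H)$. For almost every $x_0\in\mathcal E$, no partial derivative vanishes at any iterate, whatever sketches are drawn.*

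*Proof.* Fix $S$ and $\Delta$. We claim that null sets have null preimages under $G\mapsto G+Qu$. The step depends only on $G_I$, and the other components are translated by a function of $G_I$. By Fubini's theorem, it suffices to treat the map induced on $G_I$.

Restrict all vectors and matrices to $I$, and put $W=\operatorname{diag}(w_i)$. By (6), $G=-(H+\lambda W^{-1})u$ is mapped to $F_\lambda u$, where $F_\lambda=Q-H-\lambda W^{-1}$. Where $\lambda=0$, the map is linear and invertible.

Elsewhere, $G$ and its image are smooth functions of $(\lambda,u)$ on the $|I|$-dimensional manifold $\{\lambda>0,\ u^TW^{-1}u=\Delta^2\}$. The derivative of the image is
$$(\dot\lambda,\dot u)\mapsto F_\lambda\dot u-\dot\lambda W^{-1}u,\qquad u^TW^{-1}\dot u=0.$$
It is invertible whenever $F_\lambda$ is invertible and $u^TW^{-1}F_\lambda^{-1}W^{-1}u\ne0$. For fixed $u$, the last expression is rational in $\lambda$ and negative for large $\lambda$, so only finitely many $\lambda$ are excluded. By the inverse function theorem, a null set has a null preimage in the manifold. The smooth map $(\lambda,u)\mapsto G$ sends this preimage to a null set, which proves the claim.

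Only countably many pairs $(S,\Delta)$ can occur. Every gradient in a run is the image of $Qx_0$ under a finite composition of the corresponding maps. Apply the claim to the coordinate hyperplanes. ∎

Fix a set $T$ of $j$ indices, with $p<1$, and let $U=[d]\setminus T$. An iteration is a *hit* if its block meets $T$, and a *miss* otherwise. A miss is *greedy* if its block contains an index maximising $|\partial_if|$ over $U$. Given the past, a hit has probability $p$, and a greedy miss has probability at least $q=d^{-l}$.

### 5.3 Collapse of the radius

**Proof of Theorem 4.** Shrink $\mathcal N$ to a closed ball on which $\|J_U\|^2<\eta\mu/d$, $L_r^2+L_J\|r\|\le L$, and $|\partial_if|\ge\tau>0$ for all $i\in T$. Let $v^*$ minimise $f(x+v)$ over vectors $v$ supported on $U$, and put
$$Y(x)=\sqrt{2\big(f(x)-f(x+v^*)\big)}.$$
Strong convexity and smoothness in $U$ give $\sqrt\mu\,Y\le\|\nabla_Uf\|\le\sqrt L\,Y$ and $\|v^*\|\le Y/\sqrt\mu$.

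The gradient of $Y^2/2$ is $\nabla f(x)-\nabla f(x+v^*)$. Its $U$-part has norm at most $\sqrt L\,Y$, and its $T$-part has norm at most $\kappa Y/\sqrt\mu$. Differentiating $\sqrt{Y^2+t}$ and letting $t\downarrow0$ therefore gives
$$|Y(x+u)-Y(x)|\le\sqrt L\,\|u_U\|+\kappa\|u_T\|/\sqrt\mu. \tag{7}$$
In Steps 1–3, the current iterate lies in $\mathcal N$.

*Step 1: misses.* A miss never increases $Y$. Its trial step decreases $f$ by at most $\|g\|^2/(2\mu)$, by strong convexity and (1). Also $\|B\|\le d\|J_U\|^2<\eta\mu$. For $g\ne0$, (2) gives
$$\rho\le\max\big(\|g\|/(\mu\Delta),\ \|B\|/\mu\big).$$
A successful miss therefore has $\|g\|\ge\eta\mu\Delta>\|B\|\Delta$. Using (2) again,
$$Y^2-Y_+^2\ge\eta\|g\|\Delta\ge\eta^2\mu\Delta^2. \tag{8}$$

Put $\nu=(1-\eta)\sqrt{\mu/d}/\Lambda$ and $a=\eta^2\mu\nu/2$. We claim:

(i) If $\Delta>\nu Y$, a successful miss has $Y_+\le Y-a\Delta$.

(ii) If $\Delta\le\nu Y$, a greedy miss succeeds and has $Y_+\le Y-a\Delta$.

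In (ii) we have $\|g\|\ge\sqrt{\mu/d}\,Y$, so Lemma 1 gives success. In both cases $\|g\|\ge\eta\mu\nu Y$. By (8), $Y-Y_+\ge\eta\|g\|\Delta/(2Y)\ge a\Delta$.

*Step 2: hits.* Here $\|g\|\ge\tau$. Put $\hat s=-\Delta g/\|g\|$. Since $B\succeq0$ and $m(s)\le m(\hat s)$, we have $g^Ts\le-\Delta\|g\|+\Lambda\Delta^2/2$. Hence $\|s-\hat s\|^2\le\Lambda\Delta^3/\tau$. As $S^T\hat s=-\Delta S^TS\nabla f/\|g\|$, it follows that
$$\|u_U\|\le\Delta\Big(\sqrt{d\Lambda\Delta/\tau}+d\sqrt L\,Y/\tau\Big),\qquad\|u_T\|\le\sqrt d\,\Delta.$$
Put $\zeta=2\kappa\sqrt{d/\mu}$. By (7), once $\Delta$ and $Y$ are sufficiently small, every iteration satisfies
$$Y_+\le Y+\zeta\Delta. \tag{9}$$

*Step 3: a Lyapunov function.* The condition $p<p_-$ says that $p\ln\gamma_2+(1-p)\ln\gamma_1<0$. So there is $\alpha\in(0,1)$ with
$$\omega:=1-p\gamma_2^\alpha-(1-p)\gamma_1^\alpha>0.$$
Choose $K\ge1$ so that
$$K\alpha a\nu^{1-\alpha}\ge\gamma_2^\alpha,\qquad Kqa/2\ge1+\gamma_2(\gamma_1\nu)^{\alpha-1}.$$
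Then choose $\kappa$ so small that $K\zeta^\alpha\le\omega/2$, $\zeta\le qa/2$ and $\gamma_1(1+\nu\zeta)\le1$. Define
$$V=X^\alpha+KY^\alpha,\qquad X=\max(\Delta,\gamma_1\nu Y).$$
We bound the conditional mean of $V_+-V$, assuming (9).

Suppose first that $\Delta>\nu Y$. Then $X=\Delta$ and $X_+\le\gamma_2\Delta$.

- A failed miss changes $V$ by $(\gamma_1^\alpha-1)\Delta^\alpha$.
- For a successful miss, (i) and concavity give $K(Y^\alpha-Y_+^\alpha)\ge K\alpha aY^{\alpha-1}\Delta\ge\gamma_2^\alpha\Delta^\alpha$. So $V_+-V\le-\Delta^\alpha\le(\gamma_1^\alpha-1)\Delta^\alpha$.
- For a hit, $Y_+^\alpha\le Y^\alpha+\zeta^\alpha\Delta^\alpha$. So $V_+-V\le(\gamma_2^\alpha-1+\omega/2)\Delta^\alpha$.

Together these give $\mathbb E[V_+-V]\le-\omega\Delta^\alpha/2$.

Suppose next that $\Delta\le\nu Y$. Then $X_+\le X+\gamma_2\Delta$. By (ii) and (9), $\mathbb E[Y_+-Y]\le(\zeta-qa)\Delta\le-qa\Delta/2$. Concavity and $X\ge\gamma_1\nu Y$ give
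$$\mathbb E[V_+-V]\le\alpha Y^{\alpha-1}\Delta\big(\gamma_2(\gamma_1\nu)^{\alpha-1}-Kqa/2\big)\le-\alpha Y^{\alpha-1}\Delta.$$

If $V\le1$, then $\Delta,Y\le1$. Both cases then give $\mathbb E[V_+-V]\le-\omega'\Delta$, where $\omega'=\min(\omega/2,\alpha)$.

*Step 4: confinement.* Choose $\bar V\in(0,1]$ so small that $V<\bar V$ ensures (9), and that $\mathcal N$ has radius at least $2\sqrt d\,\bar V/\omega'$. Let $\|x_0-x^\circ\|\le\sqrt d\,\bar V/\omega'$, and put
$$\tilde V_k=V_k+\omega'\sum_{t<k}\Delta_t.$$
If $\tilde V_k<\bar V$, then $x_k\in\mathcal N$, because $\|x_k-x_0\|\le\sqrt d\sum_{t<k}\Delta_t$. So $\tilde V_k$, stopped when it first reaches or exceeds $\bar V$, is a nonnegative supermartingale. The probability that it ever does so is at most $V_0/\bar V$. This tends to zero as $(x_0,\Delta_0)\to(x^\circ,0)$, since $Y(x^\circ)=0$. ∎

**Proof of Theorem 2 when $p<p_-$.** Use $\mathcal P(\mathrm{Id},\beta\,\mathrm{Id})$ with $\beta=\eta/(2d)$. Take $x_0$ as in Lemma 3, so that $g_k=0$ never occurs. Let $x^\circ$ agree with $x_0$ on $T$ and vanish on $U$. Theorem 4 applies with $\mu=1$ and $L$ sufficiently large. Here $Y=\|x_U\|$, and Step 1 above is valid throughout the unit ball.

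Consider an infinite run of greedy misses, which leaves $x_T$ unchanged. By (8), the radii at its successes are square summable. Failures contract the radius, so $\Delta_k\to0$. Also $Y_k\to0$, since otherwise (ii) would make every late iteration successful.

A finite part of this run has positive probability and brings $(x_k,\Delta_k)$ as close to $(x^\circ,0)$ as we wish. Apply Theorem 4 from there, with a closed ball $\mathcal N$ on which $\chi_j>0$. The iterates converge whenever $\sum_k\Delta_k<\infty$. Starting close to $(x^\circ,0)$ gives a probability close to one. ∎

### 5.4 Inflation of the radius

We use the classical exponential martingale from ruin theory.

**Lemma 4.** *Let $p<p_+$. Suppose that, independently at each step, $\Delta_{k+1}=\gamma_1\Delta_k$ with probability $p$ and $\Delta_{k+1}=\min(\gamma_2\Delta_k,\Delta_{\max})$ otherwise. Then, for every $\underline\Delta>0$,*
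$$\mathbb P\Big(\min_{k\le N}\Delta_k\le\underline\Delta\Big)\le(\underline\Delta/\Delta_0)^\theta+N(\underline\Delta/\Delta_{\max})^\theta.$$

*Proof.* We have $\min(\gamma_2\Delta,\Delta_{\max})^{-\theta}\le(\gamma_2\Delta)^{-\theta}+\Delta_{\max}^{-\theta}$. By (3), $\Delta_k^{-\theta}-k\Delta_{\max}^{-\theta}$ is a supermartingale. Stop it at time $N$ or when $\Delta_k\le\underline\Delta$, whichever comes first, and apply Markov's inequality to the stopped value of $\Delta_k^{-\theta}$. ∎

Both remaining examples have $Q_{UU}=\mathrm{Id}$ and $H_{UU}=2\,\mathrm{Id}$, and start at a point given by Lemma 3. The model then overestimates $f$ on a miss, so $\rho\ge1$. Thus **every miss succeeds**, and by (6) it multiplies each entry of $G_U$ by a number in $[\frac12,1]$.

**Proof of Theorem 2 when $p<p_+$ and $\Delta_{\max}=\infty$.** Use $\mathcal P(\mathrm{Id},H)$ with $h_i=1/5$ on $T$ and $h_i=2$ on $U$. Suppose that
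$$\|x_U\|\le\min_{i\in T}|x_i|,\qquad\Delta>2. \tag{10}$$
A successful hit would have $\|x_I+u_I\|\le\|x_I\|$, and hence
$$\|u\|\le2\|x_I\|\le\min(2,\,4\|x_{I\cap T}\|).$$
But (6) gives $\|u\|\ge5\|x_{I\cap T}\|>0$ if $\lambda=0$, while $\|u\|\ge\Delta>2$ if $\lambda>0$. So every hit fails under (10).

Misses preserve the first inequality in (10). The radius therefore follows the process of Lemma 4 until it falls to $2$ or below. From a state satisfying (10), this never happens with probability at least $1-(2/\Delta)^\theta$. On that event $x_T$ never changes and each entry of $x_U$ converges monotonically. The limit has $\chi_j>0$.

Finally, along a run of greedy misses we have $\Delta_k\to\infty$, and $x_U\to0$ by the decrease bound in Lemma 1. So (10) is reached with positive probability. Starting in (10) with $\Delta_0$ large gives a probability close to one. ∎

**Proof of Theorem 3.** We construct a narrow valley that takes order $\epsilon^{-2}$ advances to traverse, each preceded by an expected wait of order at least $\epsilon^{-\theta}$.

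Put $\delta=9\epsilon\le1/2$, $C_0=5+2/\eta$, $\beta=1/(25C_0)$ and $T=\{1\}$. Write $x=(\xi,\xi',z)\in\mathbb R\times\mathbb R\times\mathbb R^{d-2}$, and use $\mathcal P(Q,H)$ with
$$x^TQx=\delta^2\xi^2+(\xi'-\xi)^2+\|z\|^2,\qquad H=\operatorname{diag}(\beta,2,\dots,2).$$
Lemma 2 gives the required uniform bounds on $L_r$, $L_J$ and $f(x_0)$. Lemma 3 applies because
$$Q-H=\begin{pmatrix}1+\delta^2-\beta&-1\\-1&-1\end{pmatrix}\oplus(-\mathrm{Id}).$$

We have $G_U=(\xi'-\xi,z)$. With $Y=\|G_U\|$,
$$f=\tfrac12(\delta^2\xi^2+Y^2)+\mathrm{const},\qquad G_1+G_2=\delta^2\xi.$$
On $\mathcal E$ we have $|\delta^2\xi|\le\delta$. Whenever $\delta\xi\ge1/4$, we have $\chi_1\ge\delta/8>\epsilon$. Choose $x_0\in\mathcal E$ as in Lemma 3, with $1/2<\delta\xi_0<3/4$ and $Y_0<\delta$.

*Step 1: accepted steps are short.* We show that $Y\le C_0\delta$ at all times, and that every success has $|u_1|\le3C_0\delta$.

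Misses do not increase $Y$, and no step increases $\|z\|$. Consider a successful hit. We have $|u_2|\le Y/2$ and $G_2^+=G_2+u_2-u_1$, so
$$|u_1|\le Y_++\tfrac32Y. \tag{11}$$
The acceptance test and (6) give
$$Y_+^2\le Y^2+(2\delta-\eta|G_1|)\,|u_1|.$$
If $|G_1|\ge2\delta/\eta$, then $Y_+\le Y$. Otherwise $Y\le|G_2|+\|z\|\le(2+2/\eta)\delta$, and (11) gives
$$(Y_+-\delta)^2\le Y^2+3\delta Y+\delta^2\le(Y+\tfrac32\delta)^2.$$
In that case $Y_+\le Y+\frac52\delta\le C_0\delta$. Induction proves the bound on $Y$, and (11) then bounds $|u_1|$.

*Step 2: stalls last long.* Put $\underline\Delta=4C_0\delta$ and $\Delta^\sharp=4^{1/\theta}\underline\Delta$. Take $\epsilon$ so small that $\gamma_2\Delta^\sharp\le\Delta_{\max}$.

Suppose that $\delta\xi\ge1/4$, $Y\le\delta/8$ and $\Delta>\underline\Delta$, so that $G_1\ge\delta/8$. A hit with $\lambda=0$ has $|u_1|=G_1/\beta>3C_0\delta$. A hit with $\lambda>0$ has $|u_1|\ge\Delta-Y/2>3C_0\delta$. By Step 1, both fail. Misses preserve the conditions on $\xi$ and $Y$.

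Call a state *stalled* if $\delta\xi\ge1/4$, $Y\le\delta/8$ and $\Delta\ge\Delta^\sharp$. By Lemma 4, from a stalled state there is probability at least $1/2$ that $\xi$ stays constant for the next
$$N^\sharp=\big\lfloor\tfrac14(\Delta_{\max}/\underline\Delta)^\theta\big\rfloor$$
iterations.

*Step 3: stalls recur.* Start from any state of the run. While $\Delta<\Delta^\sharp$, the cap is inactive and every miss expands the radius. Hence $\mathbb E\Delta_+\ge\bar\gamma\Delta$, where
$$\bar\gamma=p\gamma_1+(1-p)\gamma_2\ge\gamma_1^p\gamma_2^{1-p}>1.$$
In this range $\ln\Delta$ dominates a random walk with positive drift, so the radius reaches $[\Delta^\sharp,\infty)$ almost surely. By telescoping, the sum of the radii before that time has expectation at most $\gamma_2\Delta^\sharp/(\bar\gamma-1)$. Markov's inequality shows that, with probability at least $1/2$, the total movement of $\xi$ until then is at most
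$$C_1\delta:=2\sqrt d\,\gamma_2\Delta^\sharp/(\bar\gamma-1).$$
The constant $C_1$ is independent of $\epsilon$.

Once $\Delta\ge\Delta^\sharp$, we have $\Delta\ge Y$, so a miss has $\lambda=0$. A greedy miss then halves the largest entry of $G_U$, and so multiplies $Y^2$ by at most $1-3/(4d)$. A number $n_0$ of consecutive greedy misses, independent of $\epsilon$, therefore gives $Y\le\delta/8$. These misses leave $\xi$ unchanged and do not reduce $\Delta$. They occur with probability at least $q^{n_0}$, and produce a stalled state if $\delta\xi\ge1/4$.

*Step 4: counting.* Put $k_0=0$, and let $k_{t+1}$ be the first $k>k_t$ with $|\xi_k-\xi_{k_t}|>C_1\delta$. By Step 1, $\xi$ stays within $C_2\delta$ of $\xi_{k_t}$ from time $k_t$ to time $k_{t+1}$, where $C_2=C_1+3C_0$.

Let $n_1=\lfloor1/(4C_2\delta^2)\rfloor$. Up to time $k_{n_1}$ we have $\delta\xi\ge1/4$, so $N_\epsilon\ge k_{n_1}$. If $k_{n_1}$ is infinite with positive probability, we are done. Otherwise, Steps 2 and 3 give
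$$\mathbb P(k_{t+1}-k_t\ge N^\sharp)\ge q^{n_0}/4\qquad(t<n_1).$$
Consequently $\mathbb EN_\epsilon\ge\frac14q^{n_0}n_1N^\sharp\ge C\epsilon^{-2-\theta}$ for all sufficiently small $\epsilon$. ∎

## 6. Conclusions

Without a uniformity assumption, BC-GN controls an order statistic of the gradient, whose rank is set by the block size and the radius update. Two opposing thresholds determine this rank. With small blocks, capping the radius replaces one form of non-convergence by a sharp complexity of order $\epsilon^{-2-\theta}$. Proposition 5 recovers the usual order for every block size.

Our examples have nonzero residuals, and those in Section 5.4 use the fact that Algorithm 1 expands the radius after every success. We have not treated zero-residual problems separately, nor determined the rates at $p=p_\pm$, where Theorems 1 and 2 settle only convergence.

## References

Bandeira, A. S., Scheinberg, K., and Vicente, L. N. Convergence of trust-region methods based on probabilistic models. *SIAM J. Optim.*, 24, 2014.

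Bellavia, S., Malaspina, G., and Morini, B. A variable dimension sketching strategy for nonlinear least-squares. arXiv:2506.03965, 2025.

Cartis, C., Fowkes, J., and Shao, Z. A randomised subspace Gauss-Newton method for nonlinear least-squares. arXiv:2211.05727, 2022a.

Cartis, C., Fowkes, J., and Shao, Z. Randomised subspace methods for non-convex optimization, with applications to nonlinear least-squares. arXiv:2211.09873, 2022b.

Cartis, C. and Roberts, L. Scalable subspace methods for derivative-free nonlinear least-squares optimization. *Math. Program.*, 199, 2023.

Cartis, C. and Scheinberg, K. Global convergence rate analysis of unconstrained optimization methods based on probabilistic models. *Math. Program.*, 169, 2018.

Chen, Y. and Xie, P. Random-subspace ellipsoidal trust-region methods for derivative-free optimization. arXiv:2610.24866, 2026.

Conn, A. R., Gould, N. I. M., and Toint, Ph. L. *Trust-Region Methods*. SIAM, 2000.

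Fan, J. and Yuan, Y. A new trust region algorithm with trust region radius converging to zero. In *Proc. 5th International Conference on Optimization: Techniques and Applications*, 2001.

Gratton, S., Royer, C. W., Vicente, L. N., and Zhang, Z. Complexity and global rates of trust-region methods based on probabilistic models. *IMA J. Numer. Anal.*, 38, 2018.

Huang, C. and Zhang, Z. Non-convergence analysis of probabilistic direct search. arXiv:2606.01320, 2026.

Lu, Z. and Xiao, L. A randomized nonmonotone block proximal gradient method for a class of structured nonlinear programming. *SIAM J. Numer. Anal.*, 55, 2017.

Nesterov, Yu. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.*, 22, 2012.
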